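# Who Can Defend Your Network? Exact Attack Thresholds for Decentralized Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some actuators of a network are hijacked, the others can only oppose what they perceive. We determine the attack amplitude up to which a linear network can be kept ultimately bounded by decentralized controls of bounded amplitude. We first let each node know exactly what happens upstream of it. For every directed graph and every linear dynamics, the threshold is then the value of a static convex problem, provided that each strongly connected component satisfies a necessary stabilizability condition. We next require tolerance to bounded sensor noise of any prescribed size. We assume that no mode grows exponentially, that components linked by a path do not resonate with each other, and that each node detects the undamped modes of its component. The threshold is then an explicit ratio of time averages, according to which every component must defend itself. Below this threshold, the network is protected by local controllers that never communicate and do not know which actuators are hijacked. We illustrate these results on two academic examples, on consensus networks and on coupled oscillators.

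## 1 Introduction

Large infrastructures are run by many local controllers, none of which sees the whole system. A cyber-attack or a software fault can turn some of their actuators into adversaries. Bouvier, Nandanoori and Ornik [1] modeled this event as a loss of control authority in a linear network. For the case where the malfunctioning node cannot cancel the undesirable inputs, they gave sufficient conditions of small-gain type for the network to remain bounded. Their framework gives a central controller real-time readings of these inputs and, as they point out, requires every subsystem to be aware of the attack. However, an attack leaves no trace upstream of its location, and its trace elsewhere may be buried in noise. Our objective is to find exactly how strong an attack can be withstood with the information that the nodes can actually obtain.

Previous resilience conditions are centralized. The work [2] characterizes finite-time stabilizability through Hájek's duality [3], which requires the undesirable inputs to be cancelled at every instant. The work [4] keeps saturated systems bounded under sustained disturbances without large components at the natural frequencies, whereas an attacker is free to use these frequencies. The work [5] bounds the attack amplitude compatible with given state constraints.

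On the decentralized side, stabilization with saturated actuators is studied in [6] without an adversary. Nested information patterns are known to simplify linear-quadratic problems [7, 8], but these have no amplitude constraints. Topological approaches such as [9] count the disjoint paths needed to exchange data despite malicious nodes, and do not weigh the strength of the actuators. To our knowledge, none of these lines of work gives an exact threshold for decentralized controls of bounded amplitude.

We borrow several ideas. The reduction of a nested dynamic problem to a static one is in the spirit of [7], and our static problem constrains the regulator equations of [11]. Time averages along adjoint solutions describe the limit shapes of reachable sets in [10]. Our feedback combines the Gramian of [12] with gain scheduling [13] and low-and-high gain design [14].

The contributions of this work are threefold.

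1. We give the *exact threshold under upstream information*, for arbitrary graphs, Jordan blocks and resonances (Theorem 1). It has a closed form when a single component is attacked, and a recursive form on radial networks.
2. We prove that, without resonance between components, *sufficiently large sensor noise forces every component to defend itself*. Upstream actuators are then of no help, however strong they are (Proposition 4).
3. If in addition no mode grows exponentially and each node detects the undamped modes of its component, we *match this limit with purely local controllers* that do not know which actuators are lost (Theorem 2).

These results concern the existence of an ultimate bound and not its size. They are thus informative when the network has eigenvalues on the imaginary axis. We do not decide the case where the attack amplitude equals the threshold.

Section 2 states our problems. Section 3 treats exact upstream information and Section 4 treats noisy sensors. Section 5 presents examples, and Appendix A gathers supporting lemmata.

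*Notation:* We write $\mathrm i$ for the imaginary unit and count $0$ as an imaginary number. Let $\operatorname{sat}(s):=\max\{-1,\min\{1,s\}\}$. For a finite set $\Lambda=-\Lambda\subset\mathbb R$, let $\mathcal P(\Lambda)$ be the space of real trigonometric polynomials $\sum_{\omega\in\Lambda}c_\omega e^{\mathrm i\omega t}$. The set of all sums of an odd number of elements of $\Lambda$, with repetitions allowed, is $\Lambda^{\rm odd}\supseteq\Lambda$. The time average of $f$ is $\langle f\rangle:=\lim_{T\to\infty}\frac1T\int_0^Tf$. Sums of sets are Minkowski sums, and $\mathcal X\ominus\mathcal Y:=\{f:f+\mathcal Y\subseteq\mathcal X\}$. Symmetric matrices are compared in the semidefinite order. All signals are measurable, and $c$ denotes a positive constant that may change from line to line.

## 2 Network preliminaries

As in [1], we consider $N$ subsystems
$$\dot x_i=A_ix_i+\sum_{k\neq i}D_{i,k}x_k+\bar B_i\bar u_i .$$
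Let $X\in\mathbb R^n$ be the stacked state and $A$ the full state matrix, couplings included. Let $b_1,\dots,b_m$ be the columns of $\operatorname{diag}(\bar B_1,\dots,\bar B_N)$, so that each actuator acts on one node. After the loss of a set $S$ of actuators, the dynamics are
$$\dot X=AX+\sum_{j\notin S}b_ju_j+\sum_{j\in S}b_jw_j,\qquad |u_j|\le1,\quad |w_j|\le a. \tag{1}$$
The work [1] takes $a=1$.

The graph of the network has an edge $k\to i$ whenever $D_{i,k}\ne0$. Further edges may be added to represent communication links. A *component* is a strongly connected component of this graph. We write $I\preceq J$, and say that $I$ is *upstream* of $J$ and $J$ *downstream* of $I$, if $I=J$ or a path leads from $I$ to $J$. We write $I\prec J$ if moreover $I\neq J$. Nodes and actuators inherit these relations from their components, and $j\in I$ means that actuator $j$ acts on a node of $I$.

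Subscripts as in $X_I$, $A_I$, $A_{\prec I}$ or $A_{\succeq I}$ denote the corresponding subvectors and principal submatrices. Subvectors are extended by zero when needed. The states $X_{\preceq I}$ and $X_{\prec I}$ are not influenced by the other states. The *undamped frequencies* are
$$\Lambda_I:=\{\omega\in\mathbb R:\mathrm i\omega\text{ is an eigenvalue of }A_I\},\qquad \Lambda:=\textstyle\bigcup_I\Lambda_I .$$

**Definition 1.** A controller *withstands* $(S,a)$ if there is $\beta$ such that $\limsup_{t\to\infty}\|X(t)\|\le\beta$ for every initial state, all undesirable inputs bounded by $a$ and, when sensors are noisy, every admissible noise.

This is a uniform version of the resilient boundedness of [1], applied to the whole state. If the malfunctioning node has a Hurwitz matrix, as in [1], then bounding the other nodes is enough to bound $X$.

**Definition 2.** A controller is *informed* if each $u_j(t)$ is a function of the initial states $x_k(0)$ with $k\preceq j$ and of the signals $w_l|_{[0,t]}$ with $l\in S$ and $l\preceq j$.

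This class contains every well-posed deterministic feedback built on exact local measurements, local actuator readings and messages sent along the edges.

**Definition 3.** At *noise level* $\sigma$, node $i$ measures $y_i=x_i+\eta_i$, where $\|\eta_i(t)\|\le\sigma$. A controller is *networked* if, for some $h>0$, each $u_j(t)$ is a function of the signals $y_k|_{[0,t-h]}$ with $k\preceq j$. It is *local* if $u_j$ only uses the measurement of its own node.

The delay $h$ guarantees that the closed loop has a unique solution. Controllers of all these classes may be nonlinear, time-varying and dynamic, and may be designed for a given $S$.

**Problem 1.** For which $(S,a)$ is there an informed controller that withstands $(S,a)$?

**Problem 2.** For which $(S,a)$ is there, at every noise level, a networked controller that withstands $(S,a)$? Can it be local and independent of $S$?

## 3 Boundedness of informed networks

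In this section we reduce Problem 1 to a static problem. We start with a tool that also serves in Section 4.

### 3.1 Preliminary results

Suppose that $A$ has no eigenvalue with positive real part. Let the rows of $L$ be a real basis of the generalized left eigenspaces of its imaginary eigenvalues, so that $LA=FL$ for some $F$. We call $z=LX$ the *critical coordinates*. The other coordinates follow Hurwitz dynamics with bounded inputs, so an ultimate bound on $z$ gives one on $X$.

The next result converts the boundedness of $z$ into an inequality along bounded adjoint solutions.

**Proposition 1.** *Let $F$ have only imaginary eigenvalues and let $(F,G)$ be controllable. Let $\mathcal E$ be the space of solutions of $\dot p=-F^\top p$ that are bounded on $\mathbb R$. There is a globally Lipschitz map $q$ with the following property. Take $T,M>0$ and a solution of $\dot z=Fz+v$ with $\|v\|\le M$. To each $t_0\ge0$ one can associate $p\in\mathcal E$ so that:*

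*(a) $\|q(z(t))-p(t)\|\le c$ on $[t_0,t_0+T]$, where $c$ depends only on $F,G,T,M$.*

*(b) If, for some constants $\kappa>0$ and $c'$ and for all large $t_0$,*
$$\int_{t_0}^{t_0+T}p^\top v\,dt\le c'-\kappa\|p\|_\infty, \tag{2}$$
*then $\limsup\|z(t)\|\le\beta$, where $\beta$ depends only on $F,G,T,M,\kappa,c'$.*

*Proof.* We use the coordinates and the objects $\Pi$, $K_\gamma$, $\gamma(z)$, $q(z)$ of Lemma 2. Let $p\in\mathcal E$ be defined by $p(t_0)=\Pi q(z(t_0))$. Its norm is constant in time. By Lemma 2, both $q(z(t_0))-p(t_0)$ and $\dot q+F^\top q$ are bounded by constants. Grönwall's inequality gives (a).

For (b), let $\gamma=\gamma(z(t_0))<1$ and freeze $K=K_\gamma$. Define $\pi=Kz$ and $Q=\frac12z^\top Kz$, so that $Q(t_0)=\frac12\gamma^{-3/2}$. By (11),
$$\dot\pi=-F^\top\pi+\gamma(KGG^\top\pi-\pi)+Kv,\qquad \dot Q=\tfrac\gamma2\|G^\top\pi\|^2-\gamma Q+\pi^\top v .$$
Since $\pi(t_0)=q(z(t_0))$, the first equation gives $\|\pi\|\le c\gamma^{-3/4}$ on $[t_0,t_0+T]$, and then $\|\pi-p\|\le c$. The second gives $\dot Q\ge-\gamma Q-c\gamma^{-3/4}$. Hence $Q\ge\frac12Q(t_0)$ on this interval when $\gamma$ is small. Integrating $\dot Q$ and using (2), we obtain
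$$Q(t_0+T)-Q(t_0)\le(c\gamma^{1/4}-\kappa)\|p\|_\infty+c-\tfrac{\gamma T}{2}Q(t_0).$$
Now $\gamma Q(t_0)\to\infty$ as $\gamma\to0$. There is thus $\gamma_*\in(0,1)$ such that $Q(t_0+T)\le(1-\gamma T/4)Q(t_0)$ whenever $\gamma\le\gamma_*$.

By (12), the logarithmic derivative of $\gamma^{3/2}z^\top K_\gamma z$ with respect to $\log\gamma$ is at most a constant $c_1$. Therefore,
$$\gamma(z(t_0+T))\ge\min\Big\{1,\ \gamma\Big(1+\frac{\gamma T}{4c_1}\Big)\Big\}\qquad\text{if }\gamma\le\gamma_* .$$
If instead $\gamma(z(t_0))>\gamma_*$, then $z(t_0)$ lies in a fixed compact set. Hence $\gamma(z(t_0+T))\ge\gamma_{**}$ for a constant $\gamma_{**}\in(0,\gamma_*]$. The sequence $\gamma(z(kT))$ therefore eventually enters $[\gamma_{**},1]$ and stays there. This bounds $z$ at the times $kT$, and hence between them. ∎

To verify (2) we will use an elementary inequality, valid for $R>0$:
$$-s\operatorname{sat}\Big(\frac{s+e}{R}\Big)\le-|s|+2(R+c)\qquad\text{whenever }|e|\le c. \tag{3}$$

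### 3.2 The exact threshold

Equip $\mathcal P:=\mathcal P(\Lambda)$ with the inner product $\langle fg\rangle$ and define
$$\Omega:=\{f\in\mathcal P:\ \langle fg\rangle\le\langle|g|\rangle\text{ for all }g\in\mathcal P\}.$$
This symmetric convex body has support function $\langle|g|\rangle$. It describes what a signal bounded by $1$ can deliver at the undamped frequencies. If $\Lambda=\{0\}$, then $\Omega=[-1,1]$. If $\Lambda=\{\pm\omega\}$ with $\omega\neq0$, then $\Omega$ consists of the sinusoids of amplitude at most $4/\pi$.

**Definition 4.** A *plan of amplitude* $a$ assigns to every $\hat w\in(a\Omega)^S$ a state $\xi\in\mathcal P^n$ and controls $\hat u_j\in\Omega$, $j\notin S$, such that
$$\dot\xi=A\xi+\sum_{j\notin S}b_j\hat u_j+\sum_{j\in S}b_j\hat w_j, \tag{4}$$
and such that, for each component $I$, the entries $\xi_I$ and $(\hat u_j)_{j\in I\setminus S}$ depend only on the $\hat w_l$ with $l\preceq I$. We denote by $\alpha(S)\in[0,\infty]$ the supremum of the amplitudes of plans.

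Equation (4) is a finite linear system in the Fourier coefficients. A plan involves no initial state, no transient and no causality in time.

**Assumption 1.** No eigenvalue of $A$ has positive real part. For every component $I$, no eigenvector $v$ of $A_I^\top$ with imaginary eigenvalue satisfies $b_j^\top v=0$ for all $j\in I\setminus S$.

**Proposition 2.** *If an informed controller withstands $(S,a)$, then Assumption 1 holds and $a\le\alpha(S)$. This remains true if the controller knows the future of the upstream undesirable inputs.*

*Proof.* If $v^\top A=\lambda v^\top$ with $\operatorname{Re}\lambda>0$, then $v^\top X$ diverges from large initial states, because the inputs are bounded. Suppose next that $v$ violates the second part of Assumption 1. Take $w=0$ and two initial states that differ only on $I$. The two solutions $X$ and $X'$ agree strictly upstream of $I$. Hence $|v^\top(X_I-X'_I)|$ is constant in time. It can be made arbitrarily large, which contradicts Definition 1.

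Now let $0<a'<a$ and $\hat w\in(a'\Omega)^S$. By Lemma 1(c), each $\hat w_l$ is the projection on $\mathcal P$ of a trigonometric polynomial $w_l$ bounded by $a$. We choose $w_l$ as a function of $\hat w_l$ alone, and run the controller from $X(0)=0$. The state is bounded. Fix a free ultrafilter on the integers and, for a bounded signal $f$, set
$$\hat f(t):=\sum_{\omega\in\Lambda}\Big(\lim_{T}\frac1T\int_0^Tf(s)e^{-\mathrm i\omega s}ds\Big)e^{\mathrm i\omega t},$$
where the limit is taken along the ultrafilter. For $g\in\mathcal P$ we have $\langle\hat u_jg\rangle=\lim_T\frac1T\int_0^Tu_jg\le\langle|g|\rangle$, so $\hat u_j\in\Omega$. Integration by parts in (1) shows that $\xi:=\hat X$ satisfies (4). The signals $X_I$ and $u_j$, $j\in I$, depend only on the $w_l$ with $l\preceq I$. We have thus built a plan of amplitude $a'$. ∎

Conversely, a plan can be executed in real time. Its argument $\hat w$ is replaced by a delayed moving average of the attack, and a small feedback absorbs the resulting errors.

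**Proposition 3.** *If Assumption 1 holds and $a<\alpha(S)$, then some informed controller withstands $(S,a)$.*

*Proof.* If $\Lambda$ is empty, take $u=0$. Otherwise we proceed in three steps.

*Step 1: a finite plan.* By scaling, there are $\varepsilon>0$ and a plan of amplitude $a_1>a$ whose controls lie in $(1-2\varepsilon)\Omega$. Fix $a'\in(a,a_1)$. Choose $f_1,\dots,f_r\in a_1\Omega$ whose convex hull contains $a'\Omega$. For $\mathbf k\in\{1,\dots,r\}^S$, let $(\xi^{\mathbf k},\hat u^{\mathbf k})$ be the value of the plan at $\hat w_l=f_{k_l}$. By Lemma 1(c), $\hat u_j^{\mathbf k}$ is the projection on $\mathcal P$ of a trigonometric polynomial $U_j^{\mathbf k}$ bounded by $1-\varepsilon$. We choose $U_j^{\mathbf k}$ as a function of $\hat u^{\mathbf k}_j$ alone.

*Step 2: a reference trajectory.* Let $\tau\geq1$. For $l\in S$ and integers $s\ge1$, define
$$\hat w_l^{(s)}(t):=\sum_{\omega\in\Lambda}\Big(\frac1\tau\int_{(s-1)\tau}^{s\tau}w_l(t')e^{-\mathrm i\omega t'}dt'\Big)e^{\mathrm i\omega t},\qquad \hat w_l^{(0)}:=0 .$$
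If $\tau$ is large, Lemma 1(a) gives, for all $g\in\mathcal P$,
$$\langle\hat w_l^{(s)}g\rangle=\frac1\tau\int_{(s-1)\tau}^{s\tau}w_lg\le a'\langle|g|\rangle .$$
Hence $\hat w_l^{(s)}\in a'\Omega$, and a fixed rule writes it as a convex combination $\sum_k\lambda^{(s)}_{l,k}f_k$.

Let $\lambda_{l,k}(t)$ equal $\lambda_{l,k}^{(0)}$ on $[0,\tau]$, equal $\lambda_{l,k}^{(s)}$ at $t=(s+1)\tau$, and be affine between these times. These weights depend causally on $w_l$ and have derivatives at most $1/\tau$ in absolute value. Set
$$\lambda_{\mathbf k}:=\prod_{l\in S}\lambda_{l,k_l},\qquad \xi:=\sum_{\mathbf k}\lambda_{\mathbf k}\xi^{\mathbf k},\qquad U_j:=\sum_{\mathbf k}\lambda_{\mathbf k}U_j^{\mathbf k}.$$
Then $\xi$ is uniformly bounded and $|U_j|\le1-\varepsilon$. By (4),
$$\dot\xi=A\xi+\sum_{j\notin S}b_jU_j+\sum_{l\in S}b_lw_l-\nu,$$
where
$$\nu:=\sum_{j\notin S}b_j\sum_{\mathbf k}\lambda_{\mathbf k}\big(U_j^{\mathbf k}-\hat u_j^{\mathbf k}\big)+\sum_{l\in S}b_l\Big(w_l-\sum_k\lambda_{l,k}f_k\Big)-\sum_{\mathbf k}\dot\lambda_{\mathbf k}\xi^{\mathbf k}.$$
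On a component $I$, we can first sum over the indices $k_l$ with $l\not\preceq I$, which removes the corresponding weights. Thus $\xi_I$, $\nu_I$ and $U_j$, $j\in I$, depend causally on the upstream undesirable inputs only.

The signal $\nu$ is bounded. We claim that, for $\omega\in\Lambda$ and with $c$ independent of $\tau$, $T$ and $t_0$,
$$\Big\|\int_{t_0}^{t_0+T}\nu e^{-\mathrm i\omega t}dt\Big\|\le c\Big(\tau+\frac T\tau\Big). \tag{5}$$
The third term of $\nu$ is $O(1/\tau)$. In the first term, $U_j^{\mathbf k}-\hat u_j^{\mathbf k}$ has no frequency in $\Lambda$, so integration by parts gives $O(1+T/\tau)$. The same argument handles the frequencies of $\sum_k\lambda_{l,k}f_k$ other than $\omega$. Its coefficient at $\omega$ interpolates the delayed window averages of $w_le^{-\mathrm i\omega t}$. The integral of this coefficient therefore equals that of $w_le^{-\mathrm i\omega t}$, up to boundary terms $O(\tau)$. This proves (5).

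*Step 3: absorbing the errors.* For each component $I$, introduce a virtual state $e^I$ supported downstream of $I$:
$$\dot e^I=Ae^I+\sum_{j\succeq I,\ j\notin S}b_ju_j^I+\nu_I,\qquad e^I(0)=X_I(0)-\xi_I(0).$$
Let $z$ be the critical coordinates of this system, and $(F,G)$ their pair, with columns $g_j$. This pair is controllable. Indeed, take an eigenvector of $A_{\succeq I}^\top$ with imaginary eigenvalue, and a component $J$ that is maximal among those on which it does not vanish. Its restriction to $J$ is an eigenvector of $A_J^\top$, to which Assumption 1 applies.

We set
$$u_j^I:=-\frac{\varepsilon}{N}\operatorname{sat}\big(g_j^\top q(z)\big),$$
or $u^I_j:=0$ if there are no critical coordinates. By controllability, $\sum_j\langle|g_j^\top p|\rangle$ is a norm on $\mathcal E$. Take $T=\tau^2$ and let $v=\dot z-Fz$. Proposition 1(a), Lemma 1(a), (3) and (5) give, for large $\tau$,
$$\int_{t_0}^{t_0+T}p^\top v\,dt\le c'-(\mu\tau^2-c\tau)\|p\|_\infty,$$
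where $\mu>0$ and $c$ do not depend on $\tau$. We fix $\tau$ so large that $\mu\tau^2>c\tau$ for every $I$. By Proposition 1(b), all the $e^I$ are ultimately bounded, uniformly in the initial state and the attack.

Every node downstream of $I$ can simulate $e^I$. Hence $u_j:=U_j+\sum_{I\preceq j}u_j^I$ defines an informed controller, and $|u_j|\le1$. By linearity, $X=\xi+\sum_Ie^I$. ∎

Propositions 2 and 3 together solve Problem 1.

**Theorem 1.** *Consider any network (1) and any set $S$. If Assumption 1 fails, no informed controller withstands $(S,a)$, even for $a=0$. If it holds, some informed controller withstands $(S,a)$ when $a<\alpha(S)$, and none does when $a>\alpha(S)$.*

**Remark 1.** Take a polytope lying between $(1-\varepsilon)\Omega$ and $\Omega$, and restrict each $\hat w_l$ to $a$ times its vertices. This gives a finite-dimensional convex program. The product interpolation of Step 2 shows that its value lies between $\alpha(S)$ and $\alpha(S)/(1-\varepsilon)$. If $\Lambda=\{0\}$, then $\alpha(S)$ is exactly the value of a linear program indexed by the $2^{|S|}$ sign patterns of the attack.

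### 3.3 Explicit thresholds

We first treat the scenario of [1], where the attack has a single location. Throughout, we use the conventions $c/0=\infty$ for $c>0$, $0/0=0$ and $\inf\emptyset=\infty$.

**Corollary 1.** *Suppose that Assumption 1 holds and that all lost actuators belong to one component $I$. Then*
$$\alpha(S)=\inf_p\ \frac{\sum_{j\succeq I,\ j\notin S}\langle|b_j^\top p|\rangle}{\sum_{j\in S}\langle|b_j^\top p|\rangle}, \tag{6}$$
*where $p$ ranges over the nonzero solutions of $\dot p=-A_{\succeq I}^\top p$ bounded on $\mathbb R$.*

*Proof.* The odd part of a plan, as a function of $\hat w$, is again a plan. It vanishes on the components that are not downstream of $I$, while the other components know all of $\hat w$. A plan of amplitude $a$ therefore exists if and only if
$$\sum_{j\in S}ab_j\Omega\subseteq\operatorname{Im}\Big(\frac d{dt}-A_{\succeq I}\Big)+\sum_{j\succeq I,\ j\notin S}b_j\Omega,$$
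where the operator acts on vectors with entries in $\mathcal P$. The right-hand side is closed and convex. The orthogonal complement of the image consists of the bounded adjoint solutions. Comparing support functions gives (6). ∎

If we add all possible edges, the network becomes a single component, and (6) gives the threshold of a central controller.

We call a network *radial* if the components upstream of any given component are totally ordered. The components then form a forest. Let $\mathcal R_I:=\{\dot\xi-A\xi:\xi\in\mathcal P^n\text{ supported on }I\}$ and define, starting from the leaves,
$$\mathcal Z_I:=\Big(\mathcal R_I+\sum_{j\in I\setminus S}b_j\Omega+\sum_{J\text{ child of }I}\mathcal Z_J\Big)\ominus\sum_{j\in I\cap S}ab_j\Omega. \tag{7}$$

**Corollary 2.** *A radial network has a plan of amplitude $a$ if and only if $0\in\mathcal Z_I$ for every root $I$.*

*Proof.* We show by induction that $\mathcal Z_I$ is the set of forcings $f$, supported downstream of $I$, for which the subtree of $I$ has a plan when $f$ is added to (4). Given the undesirable inputs in $I$, the component must choose $\xi_I$ and its controls so that its own equation holds. What remains is a forcing on the subtree of each child $J$. These subtrees neither influence nor observe each other, so the remaining requirement is that each forcing lie in the corresponding $\mathcal Z_J$. This is (7). ∎

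The resilient control set of [1, 2] is a single Minkowski difference between controls and undesirable inputs. Recursion (7) alternates sums and differences along the graph, as Pontryagin's alternating integral [15] does along time.

## 4 Boundedness of networks with noisy sensors

An informed node can cancel an attack on behalf of its downstream neighbors. We now show that noise removes this possibility, and we solve Problem 2 under two assumptions.

**Assumption 2.** If $I\prec J$, then $\Lambda_I^{\rm odd}\cap\Lambda_J=\emptyset$ and $\Lambda_J^{\rm odd}\cap\Lambda_I=\emptyset$.

**Assumption 3.** No eigenvector of $A_I$ with imaginary eigenvalue vanishes on a node of $I$.

Assumption 2 allows any resonance and any Jordan block inside a component. It is void for strongly connected networks. It also holds when distinct components share no undamped frequency and the positive elements of $\Lambda$ are rationally independent.

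Let $\mathcal E_I$ be the space of solutions of $\dot p=-A^\top p$ that have entries in $\mathcal P(\Lambda_I)$ and are supported upstream of $I$. We define
$$\rho(S):=\min_I\ \inf_{p\in\mathcal E_I\setminus\{0\}}\ \frac{\sum_{j\in I\setminus S}\langle|b_j^\top p|\rangle}{\sum_{j\in S}\langle|b_j^\top p|\rangle}. \tag{8}$$
The denominator counts every lost actuator upstream of $I$, whereas the numerator only counts the healthy actuators of $I$ itself.

### 4.1 Attacks hidden by noise

**Proposition 4.** *Under Assumption 2, if $a>\rho(S)$, then there is a noise level at which no networked controller withstands $(S,a)$.*

*Proof.* Choose $I$ and $p\in\mathcal E_I\setminus\{0\}$ for which the ratio in (8) is less than $a$.

Suppose first that the numerator is zero. A nonzero Fourier coefficient of $p$ cannot vanish on $I$, since $A_{\prec I}$ has no eigenvalue in $\mathrm i\Lambda_I$. Its restriction to $I$ then violates Assumption 1. Without noise a networked controller is informed, so Proposition 2 concludes.

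Otherwise, Lemma 1(b) provides trigonometric polynomials $w_j$, bounded by $a$ and with frequencies in $\Lambda_I^{\rm odd}$, such that
$$\sum_{j\in S}\langle w_j\,b_j^\top p\rangle>\sum_{j\in I\setminus S}\langle|b_j^\top p|\rangle. \tag{9}$$
By Assumption 2, these frequencies do not resonate with $A_{\prec I}$. Hence the equation
$$\dot\zeta=A_{\prec I}\zeta+\sum_{j\in S,\ j\prec I}b_jw_j$$
has a trigonometric polynomial solution. Let $\sigma:=\|\zeta\|_\infty$ and fix any networked controller.

Consider two scenarios, with attack $\pm w$, initial state $\pm\zeta(0)$ and noise $\mp\zeta$. Denote their states by $X^\pm$. In both scenarios, $X^\pm_{\prec I}\mp\zeta$ solves the closed loop of the strictly upstream nodes with zero initial state, zero attack and zero noise. By uniqueness, these nodes apply the same controls in the two scenarios. Moreover, $b_j^\top p=0$ unless $j\preceq I$. Therefore,
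$$\frac d{dt}\,p^\top(X^+-X^-)\ge2\sum_{j\in S}w_j\,b_j^\top p-2\sum_{j\in I\setminus S}|b_j^\top p| .$$
By (9) the right-hand side has a positive mean. Since $p$ is bounded, $X^+$ or $X^-$ is unbounded. ∎

The required noise level is only the size of the steady response of the upstream nodes to the attack.

### 4.2 A local controller

Each healthy actuator will push against the costate $q$ of its own component. This action is appropriate whichever other actuators are lost. The difficulty is that a saturated control creates new frequencies, which could excite the components downstream.

**Proposition 5.** *Suppose that $A$ has no eigenvalue with positive real part and that Assumptions 2 and 3 hold. For all $a\geq0$ and $\sigma\ge0$, there is one local controller that withstands $(S,a)$ at noise level $\sigma$ for every $S$ with $\rho(S)>a$.*

*Proof.* Let $\mathcal S$ be the finite family of these sets $S$, which we may assume nonempty. Components with $\Lambda_I=\emptyset$ apply zero controls.

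*Step 1: coordinates.* For each other component $I$, let the rows of $L_I$ be a real basis of the generalized left eigenspaces of $A_{\preceq I}$ for the eigenvalues in $\mathrm i\Lambda_I$, extended by zero. Then $L_IA=F_IL_I$ for some $F_I$.

By Assumption 2, these eigenvalues do not occur in $A_{\prec I}$. So $L_I$ has as many rows as $A_I$ has imaginary eigenvalues, and its restriction to the columns of $I$ has full row rank. By block triangularity, the vectors $z_I:=L_IX$ together form the critical coordinates of the network. With $g_j:=L_Ib_j$, they follow
$$\dot z_I=F_Iz_I+\sum_{j\in I\setminus S}g_ju_j+\sum_{j\in S}g_jw_j+\nu_I,\qquad \nu_I:=\sum_{j\prec I,\ j\notin S}g_ju_j .$$
We identify $\mathcal E_I$ with the bounded solutions of $\dot p=-F_I^\top p$ through $L_I^\top$. Let $G_I:=(g_j)_{j\in I}$. The pair $(F_I,G_I)$ is controllable, since otherwise $\rho(S)=0$ for all $S$. Let $q_I$ be the map given by Proposition 1.

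*Step 2: the control law.* By Lemma 3, node $i\in I$ can compute from $y_i|_{[t-2,t-1]}$ an estimate $\hat z_i(t)$ of $z_I(t)$. Its error is bounded by a constant depending only on the network, $a$ and $\sigma$. Each actuator $j$ of node $i$ is commanded zero for $t<2$, and afterwards
$$u_j(t)=-\operatorname{sat}\Big(\frac1R\,g_j^\top q_I\big(\hat z_i(t)\big)\Big). \tag{10}$$
We choose the constant $R$ below.

*Step 3: no component excites another.* By compactness and Lemma 1(a), there is $\mu>0$ such that, for all large $T$, all $t_0$, all $S\in\mathcal S$, all $I$ and all $p\in\mathcal E_I$,
$$\int_{t_0}^{t_0+T}\Big(\sum_{j\in I\setminus S}|g_j^\top p|-a\sum_{j\in S}|g_j^\top p|\Big)dt\ge2\mu T\|p\|_\infty .$$
Let $\varepsilon>0$. By Assumption 2 and Lemma 1(d), we can fix such a $T$ that also satisfies
$$\Big|\int_{t_0}^{t_0+T}\operatorname{sat}(f(t))e^{-\mathrm i\omega t}dt\Big|\le\varepsilon T$$
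for all $t_0$, all $I\prec J$, all $f\in\mathcal P(\Lambda_I)$ and all $\omega\in\Lambda_J$.

All inputs are bounded independently of $R$, and $q_I$ is Lipschitz. For $t_0\ge2$, Proposition 1(a) therefore gives $p\in\mathcal E_I$ with
$$|g_j^\top q_I(\hat z_i)-g_j^\top p|\le c\quad\text{on }[t_0,t_0+T],$$
where $c$ does not depend on $R$. We take $R:=c/\varepsilon$. Then $u_j$ is within $\varepsilon$ of $-\operatorname{sat}(g_j^\top p/R)$ on this interval. Consequently,
$$\Big|\int_{t_0}^{t_0+T}u_je^{-\mathrm i\omega t}dt\Big|\le2\varepsilon T\qquad\text{for }j\prec J\text{ and }\omega\in\Lambda_J .$$
If $\varepsilon$ was chosen small enough in terms of $\mu$ and the network, it follows that
$$\Big|\int_{t_0}^{t_0+T}p^\top\nu_J\,dt\Big|\le\mu T\|p\|_\infty\qquad\text{for all }J\text{ and all }p\in\mathcal E_J .$$

*Step 4: conclusion.* Let $v=\dot z_I-F_Iz_I$ and let $p$ be given by Proposition 1. Applying (3) to each healthy actuator of $I$ and using Step 3, we obtain
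$$\int_{t_0}^{t_0+T}p^\top v\,dt\le c'-2\mu T\|p\|_\infty+\mu T\|p\|_\infty .$$
This is (2). Thus every $z_I$ is ultimately bounded, and so is $X$. No ingredient of (10) depends on the choice of $S\in\mathcal S$. ∎

Propositions 4 and 5 give our solution to Problem 2.

**Theorem 2.** *Suppose that $A$ has no eigenvalue with positive real part and that Assumptions 2 and 3 hold. Let $a\ge0$.*

*(a) At every noise level, a single local controller withstands $(S,a)$ for all $S$ such that $a<\rho(S)$.*

*(b) If $a>\rho(S)$, then at all sufficiently large noise levels no networked controller withstands $(S,a)$, even if it is designed for $S$.*

In this regime, neither identifying the lost actuators nor relaying measurements along the edges raises the threshold. On a strongly connected network, formulas (6) and (8) coincide. Under the assumptions of Theorem 2, noisy local controllers then tolerate the same amplitudes as a central controller that knows the whole future of the attack, except possibly at the threshold itself.

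## 5 Examples

### 5.1 A chain with three different thresholds

Consider the scalar nodes
$$\dot x_1=-x_1+u_1,\qquad \dot x_2=-x_2+x_1+u_2+w,\qquad \dot x_3=x_2+u_3 .$$
The bounded adjoint solutions are the multiples of $(1,1,1)$. By Corollary 1 applied to the complete graph, a central controller has threshold $3$. On the actual graph $\alpha=2$, because node 1 never learns of the attack. Finally $\rho=1$, because noise can hide the attack from node 2 as well.

### 5.2 Two attacked components

Let $x_1,x_2\in\mathbb R^2$ follow
$$\dot x_1=-x_1+\begin{pmatrix}1\\1\end{pmatrix}u_1+\begin{pmatrix}1\\-1\end{pmatrix}w_1,\qquad \dot x_2=x_1+\begin{pmatrix}u_2\\u_3\end{pmatrix}+\begin{pmatrix}1\\1\end{pmatrix}w_2 .$$
By (6), informed controllers have threshold $1$ against either attack alone. A central controller also has threshold $1$ against both together.

For $a\le1$, recursion (7) gives $\mathcal Z_2=(1-a)[-1,1]^2$. A plan then exists if and only if $a(1,-1)$ lies in the sum of $\mathcal Z_2$ and the segment joining $\pm(1,1)$. Hence $\alpha=1/2$. The informed threshold is therefore not the minimum of the central thresholds of the downstream subnetworks, and the nesting in Definition 4 is essential.

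### 5.3 Consensus networks

Let $-A$ be the Laplacian of a directed graph with positive weights, and give each node one actuator of unit gain. Only the root components have an undamped mode, and its eigenvector is constant. Assumptions 2 and 3 thus hold. If $\pi^I$ is the positive left null vector of a root component $I$, then
$$\rho(S)=\min_{I\text{ root}}\ \frac{\sum_{j\in I\setminus S}\pi^I_j}{\sum_{j\in I\cap S}\pi^I_j}.$$
The network therefore needs a weighted majority of healthy actuators in each root. For instance, on a directed ring with equal weights and $a=1$, one local controller tolerates the loss of any set of fewer than $N/2$ actuators, although any two nodes are joined by a single path.

### 5.4 Coupled oscillators

For $k,\theta>0$, consider
$$\ddot x_1=-x_1+k(x_2-x_1)+\theta u,\qquad \ddot x_2=-x_2+k(x_1-x_2)+w .$$
The second node is undamped and has lost its only actuator, so the conditions of [1] do not apply. The frequencies are $1$ and $\omega=\sqrt{1+2k}$, and Assumptions 2 and 3 hold. Formula (8) reads
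$$\rho=\theta\,\inf\frac{\langle|f_1+f_2|\rangle}{\langle|f_1-f_2|\rangle},$$
where $f_1$ and $f_2$ are sinusoids of frequencies $1$ and $\omega$, not both zero.

If $\omega$ is irrational, the two phases are jointly equidistributed and $\rho=\theta$. If $\omega=3$, take $f_1=\cos t$ and $f_2=\frac13\cos3t$. Both $f_1\pm f_2$ have the sign of $\cos t$, and their absolute values have means $\frac2\pi(1\mp\frac19)$. Hence $\rho\le0.8\,\theta$. A resonance inside a component can thus help the attacker, in a way that no test of individual modes would reveal.

## 6 Conclusion

This paper determined the attack amplitudes under which a linear network can be kept ultimately bounded by decentralized saturated controls. With exact upstream information, the threshold is the value of a static problem on every directed graph. With noise of arbitrary size, and under nonresonance and local detectability, each component must outweigh its upstream attackers with its own actuators. Local controllers then suffice, without any identification of the attack.

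Several questions remain. We have not determined the threshold at a fixed small noise level. Nor have we treated noisy networks that violate Assumption 2, or those that violate Assumption 3, where nodes might signal to each other through the plant. Finally, our proofs do not optimize the ultimate bound, which is the quantity of interest for Hurwitz networks.

## Appendix A. Supporting lemmata

**Lemma 1.** *Let $\Lambda=-\Lambda$ be finite and $\mathcal P=\mathcal P(\Lambda)$.*

*(a) As $T\to\infty$, $\frac1T\int_{t_0}^{t_0+T}|f|\to\langle|f|\rangle$, uniformly in $t_0$ and in $f\in\mathcal P$ with $\|f\|_\infty\le1$. Moreover, $\langle|f|\rangle$ is a norm on $\mathcal P$.*

*(b) For $f\in\mathcal P$ and $\varepsilon>0$, there is a real trigonometric polynomial $s$ with frequencies in $\Lambda^{\rm odd}$ such that $|s|\le1$ and $\langle sf\rangle\ge\langle|f|\rangle-\varepsilon$.*

*(c) Every interior point of $\Omega$ is the orthogonal projection on $\mathcal P$ of a real trigonometric polynomial bounded by $1$.*

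*(d) If $\omega\notin\Lambda^{\rm odd}$, then $\frac1T\int_{t_0}^{t_0+T}\operatorname{sat}(f(t))e^{-\mathrm i\omega t}dt\to0$, uniformly in $t_0$ and in all $f\in\mathcal P$.*

*Proof.* (a) Approximate $|\cdot|$ uniformly on $[-1,1]$ by a polynomial $\wp$. The functions $\wp(f)$ have bounded coefficients and frequencies in a fixed finite set, so their averages converge uniformly. The inequality $\langle f^2\rangle\le\|f\|_\infty\langle|f|\rangle$ shows that we obtain a norm.

(b) Take $s=\wp(f)$, where $\wp$ is an odd polynomial satisfying $|\wp(y)|\le1$ and $y\wp(y)\ge|y|-\varepsilon$ for $|y|\le\|f\|_\infty$.

(c) These projections form a convex subset of $\Omega$. By (b), this subset has the same support function as $\Omega$, so it contains the interior of $\Omega$.

(d) Let $\phi(\varepsilon)$ be the supremum of the measure of $\{t\in[0,1]:|f(t)|\le\varepsilon\}$ over $f\in\mathcal P$ with $\|f\|_\infty=1$. Then $\phi(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise, compactness would give a nonzero element of $\mathcal P$ vanishing on a set of positive measure. By translation invariance, the same bound holds on every unit interval.

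If $\|f\|_\infty>1/\varepsilon$, replace $f$ by $f/(\varepsilon\|f\|_\infty)$. This changes $\operatorname{sat}(f)$ on a subset of $[t_0,t_0+T]$ of measure at most $(T+1)\phi(\varepsilon)$. We may thus assume $\|f\|_\infty\le1/\varepsilon$. On this range, approximate $\operatorname{sat}$ within $\varepsilon$ by an odd polynomial $\wp$. The functions $\wp(f)$ have bounded coefficients and frequencies in a fixed finite subset of $\Lambda^{\rm odd}$. Their averages against $e^{-\mathrm i\omega t}$ are therefore uniformly $O(1/T)$. Letting $T\to\infty$ and then $\varepsilon\to0$ concludes. ∎

For the next lemma, let $F$ have only imaginary eigenvalues and let $(F,G)$ be controllable. In real Jordan coordinates, $F=F_s+F_n$, where $F_s$ is skew-symmetric and commutes with the nilpotent matrix $F_n$. The space is an orthogonal sum of $F_s$-invariant subspaces $Z_0,Z_1,\dots$, with $F_nZ_k\subseteq Z_{k+1}$ and $Z_0=\ker F_n^\top$. The bounded adjoint solutions are the functions $e^{F_st}p_0$ with $p_0\in Z_0$. Let $\Pi$ be the orthogonal projection on $Z_0$. For $\gamma>0$, define
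$$K_\gamma:=\Big(\gamma\int_0^\infty e^{-\gamma t}e^{-Ft}GG^\top e^{-F^\top t}dt\Big)^{-1}.$$
Let $\gamma(z)$ be the largest $\gamma\in(0,1]$ such that $\gamma^{3/2}z^\top K_\gamma z\le1$, and set $q(z):=K_{\gamma(z)}z$.

**Lemma 2.** *For $\gamma\in(0,1]$, the matrix $K=K_\gamma$ and its derivative $K'$ in $\gamma$ satisfy*
$$F^\top K+KF=\gamma(KGG^\top K-K), \tag{11}$$
$$\|K\|\le c,\qquad -K\le\gamma K'\le cK. \tag{12}$$
*The sets $\{z:\gamma(z)\ge\gamma_0\}$, $\gamma_0\in(0,1]$, are compact. The map $q$ is globally Lipschitz, with $\|q\|\le c\,\gamma(z)^{-3/4}$ and $\|q-\Pi q\|\le c$. Along any solution of $\dot z=Fz+v$, we have $\|\dot q+F^\top q\|\le c(1+\|v\|)$ almost everywhere.*

*Proof.* Integration by parts gives $\gamma K^{-1}+FK^{-1}+K^{-1}F^\top=\gamma GG^\top$, which is (11).

Let $\Delta$ act as $\gamma^k$ on $Z_k$, so that $\Delta F_n=\gamma F_n\Delta$. The substitution $s=\gamma t$ yields
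$$\Delta K^{-1}\Delta=\int_0^\infty e^{-s}YY^\top ds,\qquad Y:=e^{-F_ns}e^{-F_ss/\gamma}\Delta G .$$
This matrix is positive definite and continuous in $\gamma$. As $\gamma\to0$ we have $\Delta\to\Pi$. By the Riemann–Lebesgue lemma, the matrix tends to
$$\int_0^\infty e^{-s}e^{-F_ns}\,\Gamma\, e^{-F_n^\top s}ds,\qquad \Gamma:=\big\langle e^{-F_st}\Pi GG^\top\Pi e^{F_st}\big\rangle .$$
Controllability gives $\ker\Gamma=\ker\Pi$. A null vector $y$ of the limit therefore satisfies $\Pi(F_n^\top)^ky=0$ for all $k\geq0$. If $y\ne0$, the last nonzero vector $(F_n^\top)^ky$ lies in $Z_0$, a contradiction. Hence
$$c^{-1}\Delta^2\le K\le c\Delta^2\qquad\text{for }\gamma\in(0,1].$$
Differentiating the definition of $K$ gives $\gamma K'=-K+KVK$, where $\Delta V\Delta=\int_0^\infty se^{-s}YY^\top ds$. This last matrix is bounded, so $0\le V\le cK^{-1}$. This proves (12).

By (12), for $z\ne0$ the function $\gamma\mapsto\gamma^{3/2}z^\top K_\gamma z$ increases from $0$ with a positive derivative. Thus $\gamma(z)$ is well defined and locally Lipschitz, and its superlevel sets are ellipsoids. Writing now $\gamma=\gamma(z)$, we have
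$$\|\Delta^{-1}q\|^2\le c\,z^\top Kz\le c\gamma^{-3/2}.$$
This gives $\|q\|\le c\gamma^{-3/4}$ and $\|q-\Pi q\|\le c\gamma^{1/4}$.

Consider any absolutely continuous curve $z(t)$. Where $\gamma<1$, differentiating $\gamma^{3/2}z^\top Kz=1$ and using (12) gives $|\dot\gamma|/\gamma\le4\gamma^{3/2}|q^\top\dot z|$. Where $\gamma=1$, we have $\dot\gamma=0$ almost everywhere. By (12) again, $\|\gamma K'z\|\le c\gamma^{-3/4}$. Therefore,
$$\|\dot q-K\dot z\|\le c\gamma^{3/4}|q^\top\dot z| .$$
In particular $\|\dot q\|\le c\|\dot z\|$, so $q$ is globally Lipschitz. Finally, (11) gives $\|KFz+F^\top q\|\le c\gamma^{1/4}$ and $|q^\top Fz|\le c\gamma^{-1/2}$. Substituting $\dot z=Fz+v$ proves the last claim. ∎

**Lemma 3.** *Under Assumptions 2 and 3, let $i$ be a node of $I$. For $t\ge2$, a fixed linear function $\hat z_i(t)$ of $y_i|_{[t-2,t-1]}$ satisfies $\|\hat z_i(t)-L_IX(t)\|\le c(1+a+\sigma)$, for all $S$ and all admissible inputs.*

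*Proof.* We work in the subsystem upstream of $I$, with matrix $A'=A_{\preceq I}$, and write $x_i=HX$. An eigenvector of $A'$ with eigenvalue in $\mathrm i\Lambda_I$ vanishes strictly upstream of $I$, by Assumption 2. It is then an eigenvector of $A_I$, so by Assumption 3 it is not in $\ker H$. The unobservable subspace of $(H,A')$ thus lies in the sum of the other generalized eigenspaces, which is $\ker L_I$.

This subspace is also the kernel of
$$W:=\int_1^2e^{-A'^\top s}H^\top He^{-A's}ds .$$
Hence $L_IW^+W=L_I$, where $W^+$ is the pseudoinverse. Set
$$\hat z_i(t):=L_IW^+\int_1^2e^{-A'^\top s}H^\top y_i(t-s)\,ds .$$
For $s\in[1,2]$, the measurement $y_i(t-s)$ differs from $He^{-A's}X(t)$ by at most $c(1+a+\sigma)$. The claim follows. ∎
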